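\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{problem}[definition]{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tmax}{T_{\max}}
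\newcommand{\Tavg}{T_{\mathrm{avg}}}

\title{An Asymptotic Harmonic Law for\\ Generalized Random Access in Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In DNA-based storage, information symbols are retrieved by sampling the columns of a generator matrix $G\in\F_q^{k\times n}$ at random. Let $\Tmax^{(m)}(G)$ be the expected number of samples needed for the hardest request of $m$ symbols. We ask how fast this quantity can grow with $m$ when $G$ is fixed. Without coding, it is proportional to the harmonic number $H_m$. We prove that no linear encoder grows asymptotically faster: for $m\leq\ell\leq k$, the relative increase from $\Tmax^{(m)}(G)$ to $\Tmax^{(\ell)}(G)$ is at most $(1+o(1))(H_\ell/H_m-1)$ as $m\to\infty$, uniformly in $\ell$, $G$, the length and the field. In particular, for every linear encoder, the hardest request of $k^{1-o(1)}$ symbols asymptotically costs as much as full recovery. We then determine, over every finite field and at every rate $R\in(0,1)$, all finite limits $g(\alpha)=\lim_k \Tmax^{(\lceil k^\alpha\rceil)}/k$, $0<\alpha\leq1$. They are exactly the nondecreasing functions $g\geq\frac1R\ln\frac1{1-R}$ for which $g(\alpha)/\alpha$ is nonincreasing. The growth bound fails for the average over requests, and it fails for nonlinear encoders. Its proof rests on an edge-isoperimetric inequality for a decreasing event restricted to an increasing one.
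\end{abstract}

\medskip
\noindent\textbf{Keywords.} DNA storage; random access; coverage depth; linear codes; coupon collector; isoperimetric inequalities.

\medskip
\noindent\textbf{MSC 2020.} 94B05, 94B65, 60C05, 60E15.

\section{Introduction}

A sequencer returns the strands of a DNA pool in random order and with repetitions, so the cost of retrieving stored data is a waiting time. In the model of \cite{cover}, the strands are the columns of a generator matrix $G\in\F_q^{k\times n}$, and the $i$-th information symbol becomes available when the sampled columns span the basis vector $e_i$. Much is known about the waiting time for one symbol \cite{combinatorial,geometry,first,fountain,piover4} and about the waiting time for all $k$ symbols, which is the coverage depth problem \cite{cover,duality,optimal}. The retrieval of files, and the trade-off between different files, are treated in \cite{inning,block,hyperbolic}.

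Gruica, Petrillo and Zullo \cite{GPZ} joined the two extreme problems by the parameters $\Tmax^{(m)}(G)$ and $\Tavg^{(m)}(G)$, the maximum and the mean of the expected waiting time over all requests of $m$ symbols. They bounded these parameters for each $m$ and computed them for systematic MDS encoders, simplex encoders and balanced quasi-arcs. Their examples show that an encoder which is fast on small requests can be comparatively slow on large ones. Their general bounds, however, concern one value of $m$ at a time.

In this paper we ask how the values for different $m$ constrain each other. If an encoder serves every request of size $m$ quickly, how slow can it be on requests of size $\ell>m$? More generally, which shapes can the sequence $\Tmax^{(1)}(G),\ldots,\Tmax^{(k)}(G)$ have? To our knowledge, these questions have not been considered before.

For the identity matrix the sequence is $kH_m$. Our main result, Theorem~\ref{thm:harmonic}, says that this is asymptotically the steepest growth possible. There are absolute constants $K$ and $m_0$ such that every matrix $G$ of rank $k$ satisfies
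\[
\frac{\Tmax^{(\ell)}(G)}{\Tmax^{(m)}(G)}-1
\leq
\left(1+K\frac{\ln\ln m}{\ln m}\right)\left(\frac{H_\ell}{H_m}-1\right)
\qquad\text{for } m_0\leq m\leq \ell\leq k .
\]
For instance, doubling the size of the request multiplies the worst-case cost by at most $1+(\ln2+o(1))/\ln m$, and full recovery costs at most $1/\alpha+o(1)$ times as much as the hardest request of $k^\alpha$ symbols. For $m=1$, and for $(m,\ell)=(k-1,k)$, we obtain the inequality with no error term.

When request sizes are measured as powers of $k$, this is the only constraint missing from \cite{GPZ}. In Theorem~\ref{thm:profiles} we fix the field and the rate $R\in(0,1)$ and describe all finite limits of $\Tmax^{(\lceil k^\alpha\rceil)}/k$ as functions of $\alpha$. Each of them is attained by a direct sum of repetition codes and one capacity-achieving code. The average parameter behaves differently: it can follow any continuous nondecreasing function that respects the known lower bound.

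The closest earlier argument that we know is Matthews' bound for cover times \cite{matthews}. In the present setting it gives the case $m=1$, namely $\Tmax^{(\ell)}\leq H_\ell\Tmax^{(1)}$. It makes no use of linearity, and no argument of that kind can give our main result: for nonlinear encoders, doubling a large request can cost a factor greater than $4/3$ (Example~\ref{ex:nonlinear}). Isoperimetric methods have been used to prove sharp decoding thresholds \cite{TZ}, and bit and block thresholds on the erasure channel are compared in \cite{PSZ}. Those results depend on the minimum distance or on the support weights of the code, whereas ours assume only that $G$ has full rank.

The idea of gaining a logarithmic factor from the expansion of small sets goes back to Kahn, Kalai and Linial \cite{KKL}. To obtain the correct leading constant, we extend a classical inequality of Birnbaum, Esary and Marshall \cite{BEM} on the boundary of a monotone event. We show that it survives restriction to an arbitrary event of the opposite monotonicity (Lemma~\ref{lem:iso}).

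\paragraph{Organization.}
Section~\ref{sec:model} states the problem and passes to continuous time. Section~\ref{sec:last} proves the isoperimetric inequality and two estimates on the time spent waiting for the last requested symbol. Section~\ref{sec:bounds} derives the growth bounds, and Section~\ref{sec:profiles} treats the limit profiles. Section~\ref{sec:discussion} contains comparisons and open questions.

\section{The growth problem}\label{sec:model}

Throughout, $G\in\F_q^{k\times n}$ has rank $k$ and columns $g_1,\ldots,g_n$, and $H_m=1+\frac12+\cdots+\frac1m$, with $H_0=0$. We write $x^+=\max\{x,0\}$. For $X\subseteq[n]$ and $I\subseteq[k]$, put
\[
V(X):=\langle g_j:j\in X\rangle,
\qquad
U_I:=\langle e_i:i\in I\rangle .
\]
The set $X$ is \emph{$I$-recovering} if $U_I\subseteq V(X)$.

\begin{definition}[\cite{GPZ}]
Draw indices from $[n]$ independently and uniformly, and let $\tau_I(G)$ be the number of draws after which the drawn indices first form an $I$-recovering set. For $1\leq m\leq k$, set
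\[
\Tmax^{(m)}(G):=\max_{|I|=m}\E[\tau_I(G)],
\qquad
\Tavg^{(m)}(G):=\binom km^{-1}\sum_{|I|=m}\E[\tau_I(G)] .
\]
\end{definition}

Since $\tau_I\leq\tau_J$ for $I\subseteq J$, both parameters are nondecreasing in $m$. For the identity matrix both are equal to $kH_m$.

\begin{problem}[Growth problem]\label{prob:growth}
Given $m\leq\ell$, determine how large $\Tmax^{(\ell)}(G)/\Tmax^{(m)}(G)$ can be. Determine also which limit shapes the sequence $\bigl(\Tmax^{(m)}(G)\bigr)_{m=1}^k$ can have as $k\to\infty$.
\end{problem}

\subsection{Continuous-time formulation}

Let the draws take place at the arrival times of an independent Poisson process of rate $n$, and let $X_t\subseteq[n]$ be the set of indices drawn by time $t$. The indices first appear at independent exponential times of mean $1$. Thus $X_t$ contains each index independently with probability $p=1-e^{-t}$. Define
\[
\sigma_I=\sigma_I(G):=\min\{t\geq0:U_I\subseteq V(X_t)\}.
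\]
The gaps between draws have mean $1/n$ and are independent of $\tau_I(G)$, so
\begin{equation}\label{eq:poisson}
\E[\tau_I(G)]=n\,\E[\sigma_I(G)] .
\end{equation}

We use two standard facts about a real function $f$ on the subsets of $[n]$. The first is the Margulis--Russo formula, obtained by differentiating the product measure:
\begin{equation}\label{eq:russo}
\frac{d}{dt}\E[f(X_t)]=\E\sum_{j\notin X_t}\bigl(f(X_t\cup\{j\})-f(X_t)\bigr).
\end{equation}
The second is the Efron--Stein inequality \cite[Theorem~3.1]{BLM}, which here reads
\begin{equation}\label{eq:efron}
\Var f(X_t)\leq p\,\E\sum_{j\notin X_t}\bigl(f(X_t\cup\{j\})-f(X_t)\bigr)^2 .
\end{equation}

\section{Waiting for the last symbol}\label{sec:last}

\subsection{A restricted isoperimetric inequality}

Let $\cS$ be a downward closed family of subsets of $[n]$. For $X\in\cS$, let
\[
b_\cS(X):=|\{j\in[n]\setminus X: X\cup\{j\}\notin\cS\}|
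\]
be the rate at which the process leaves $\cS$ from the state $X$. The inequality behind the increasing failure rate average theorem of \cite{BEM} says that the mean of $t\,b_\cS(X_t)$, given $X_t\in\cS$, is at least $\ln(1/\Pr[X_t\in\cS])$. The next lemma shows that the same bound holds after conditioning further on any increasing event. As in the classical case, the proof is by induction on $n$.

\begin{lemma}\label{lem:iso}
Let $\cS$ be a downward closed and $\cA$ an upward closed family of subsets of $[n]$, and let $t>0$. Then
\begin{equation}\label{eq:iso}
t\,\E\bigl[b_\cS(X_t)\one_{\{X_t\in\cA\cap\cS\}}\bigr]
\geq
\Pr[X_t\in\cA\cap\cS]\,\ln\frac1{\Pr[X_t\in\cS]},
\end{equation}
where the right-hand side is read as $0$ if $\cS$ is empty.
\end{lemma}

\begin{proof}
Both sides vanish if $n=0$ or if $\cS$ is empty, so assume otherwise. Put
\[
\cS_0:=\{X\subseteq[n-1]:X\in\cS\},
\qquad
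\cS_1:=\{X\subseteq[n-1]:X\cup\{n\}\in\cS\},
\]
and define $\cA_0,\cA_1$ in the same way. Then $\cS_1\subseteq\cS_0$ and $\cA_0\subseteq\cA_1$. For $h\in\{0,1\}$, let $s_h$ and $u_h$ be the probabilities that $X_t\cap[n-1]$ lies in $\cS_h$ and in $\cA_h\cap\cS_h$, respectively. Thus $s_0>0$, and
\[
s:=\Pr[X_t\in\cS]=(1-p)s_0+ps_1,
\qquad
\Pr[X_t\in\cA\cap\cS]=(1-p)u_0+pu_1 .
\]

By induction, the indices $j<n$ contribute at least
\[
(1-p)u_0\ln\frac1{s_0}+pu_1\ln\frac1{s_1}
\]
to the left-hand side of \eqref{eq:iso}. The index $j=n$ contributes $t(1-p)$ times the probability of $(\cA_0\cap\cS_0)\setminus\cS_1$. This probability is at least $(u_0-u_1)^+$, because $\cA_0\cap\cS_1\subseteq\cA_1\cap\cS_1$. It therefore suffices to show that
\begin{equation}\label{eq:two-point}
(1-p)u_0\ln\frac s{s_0}+pu_1\ln\frac s{s_1}+t(1-p)(u_0-u_1)^+\geq0 .
\end{equation}
If $s_1=0$, then $u_1=0$, the middle term is absent, and $\ln(s/s_0)=-t$, so equality holds. If $s_1>0$, put $v:=\min\{u_0,u_1\}$. The left-hand side of \eqref{eq:two-point} equals
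\[
v\left((1-p)\ln\frac s{s_0}+p\ln\frac s{s_1}\right)
+(1-p)(u_0-v)\left(t+\ln\frac s{s_0}\right)
+p(u_1-v)\ln\frac s{s_1}.
\]
The first term is nonnegative by concavity of the logarithm, the second because $s\geq e^{-t}s_0$, and the third because $s\geq s_1$.
\end{proof}

\subsection{The rate of completion}\label{subsec:completion}

For the rest of this section, fix $I\subseteq[k]$ with $|I|=m\geq2$, and write
\[
T:=\E[\sigma_I],
\qquad
F(t):=\Pr[\sigma_I\leq t].
\]
The function $F$ is a polynomial in $e^{-t}$ which increases from $F(0)=0$ to $1$. For $i\in I$, consider the families
\[
\cA_i:=\{X:U_{I\setminus\{i\}}\subseteq V(X)\},
\qquad
\cS_i:=\{X:e_i\notin V(X)+U_{I\setminus\{i\}}\},
\qquad
\cC_i:=\cA_i\cap\cS_i .
\]
The family $\cA_i$ is upward closed. The family $\cS_i$ is downward closed and contains $\emptyset$; it consists of the states in which symbol $i$ would remain unknown even if the other requested symbols were revealed. Finally, $X\in\cC_i$ exactly when $e_i$ is the only requested vector outside $V(X)$. In particular, the families $\cC_i$ are pairwise disjoint. Put
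\[
s_i(t):=\Pr[X_t\in\cS_i],
\qquad
c_i(t):=\Pr[X_t\in\cC_i].
\]
Since $X_t\in\cC_i$ if and only if $\sigma_{I\setminus\{i\}}\leq t<\sigma_I$, the time saved by dropping $i$ from the request is
\begin{equation}\label{eq:ai}
a_i:=\E[\sigma_I]-\E[\sigma_{I\setminus\{i\}}]=\int_0^\infty c_i(t)\,dt .
\end{equation}

\begin{lemma}\label{lem:completion}
For every $t>0$,
\[
tF'(t)\geq\sum_{i\in I}c_i(t)\ln\frac1{s_i(t)} .
\]
\end{lemma}

\begin{proof}
Suppose that $X\in\cC_i$ and $X\cup\{j\}\notin\cS_i$. Then $X$ is not $I$-recovering. The set $X\cup\{j\}$ is $I$-recovering, since its span already contains $U_{I\setminus\{i\}}$. As the families $\cC_i$ are disjoint, \eqref{eq:russo} gives
\[
F'(t)\geq\sum_{i\in I}\E\bigl[b_{\cS_i}(X_t)\one_{\{X_t\in\cC_i\}}\bigr].
\]
Now apply Lemma~\ref{lem:iso} to each pair $\cS_i,\cA_i$.
\end{proof}

\subsection{The missing dimension}

Lemma~\ref{lem:completion} is useful once the probabilities $s_i(t)$ are small. We show next that little time is spent in the families $\cC_i$ before this happens. This is the step that depends on linearity. Define
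\[
\kappa(X):=m-\dim\bigl(V(X)\cap U_I\bigr)=\dim\bigl((V(X)+U_I)/V(X)\bigr),
\qquad
D(t):=\E[\kappa(X_t)] .
\]

\begin{lemma}\label{lem:dimension}
For every real $M$ with $1\leq M\leq m-1$, there is a time $t_0\geq0$ such that
\[
\sum_{i\in I}s_i(t_0)\leq M+1
\qquad\text{and}\qquad
\sum_{i\in I}\int_0^{t_0}c_i(t)\,dt\leq\frac TM .
\]
\end{lemma}

\begin{proof}
The function $D$ is smooth and nonincreasing, starts at $m$ and tends to $0$. Choose $t_0$ with $D(t_0)=M+1$.

The images of the vectors $e_i$, $i\in I$, span $(V(X)+U_I)/V(X)$, so $\kappa(X)$ of them form a basis. If $X\in\cS_i$, the image of $e_i$ is not in the span of the other images, and so it belongs to this basis. Hence $X$ lies in at most $\kappa(X)$ of the families $\cS_i$. Taking expectations at time $t_0$ proves the first inequality.

Adding an index to $X$ lowers $\kappa(X)$ by $0$ or $1$. By \eqref{eq:russo}, \eqref{eq:efron} and $p\leq t$, it follows that
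\[
\Var\kappa(X_t)\leq-tD'(t).
\]
We have $\kappa=0$ on the $I$-recovering sets and $\kappa=1$ on every $\cC_i$. For $t\leq t_0$, Chebyshev's inequality therefore gives
\[
F(t)+\sum_{i\in I}c_i(t)\leq\Pr[\kappa(X_t)\leq1]\leq\frac{-t_0D'(t)}{(D(t)-1)^2}.
\]
The integral of the last expression over $[0,t_0]$ is at most $t_0/M$. Also $\int_0^{t_0}F(t)\,dt\geq(t_0-T)^+$, because $\int_0^\infty(1-F(t))\,dt=T$. Consequently
\[
\sum_{i\in I}\int_0^{t_0}c_i(t)\,dt\leq\frac{t_0}M-(t_0-T)^+\leq\frac TM,
\]
where the last step uses $M\geq1$.
\end{proof}

\section{General growth bounds}\label{sec:bounds}

\subsection{The asymptotic harmonic law}

Without coding, dropping one symbol from a request of size $m$ saves the fraction $1/(mH_m)$ of its cost. We prove that, for any linear encoder, a large request contains a symbol whose removal saves asymptotically no more than this. For $m\geq3$, put
\[
\eta(m):=\ln m-2\ln\ln m-2 .
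\]

\begin{theorem}\label{thm:marginal}
Let $G\in\F_q^{k\times n}$ have rank $k$, and let $I\subseteq[k]$ with $|I|=m\geq3$. There is an $i\in I$ such that
\[
m\,\eta(m)\bigl(\E[\tau_I(G)]-\E[\tau_{I\setminus\{i\}}(G)]\bigr)\leq\E[\tau_I(G)] .
\]
Consequently,
\begin{equation}\label{eq:step}
m\,\eta(m)\bigl(\Tmax^{(m)}(G)-\Tmax^{(m-1)}(G)\bigr)\leq\Tmax^{(m)}(G).
\end{equation}
\end{theorem}

\begin{proof}
Keep the notation of Section~\ref{sec:last}, and put $a:=\min_{i\in I}a_i$, $L:=\ln m$ and $M:=L^2$. Since $m\geq3$, we have $1\leq M\leq m-1$ and $M+2\leq eM$. Let $t_0$ be given by Lemma~\ref{lem:dimension}, and set
\[
w_i:=\max\{s_i(t_0),1/m\}.
\]
Then $\sum_i w_i\leq M+2$ and $0\leq\ln(1/w_i)\leq L$. Moreover $s_i(t)\leq w_i$ for $t\geq t_0$, since $s_i$ is nonincreasing. By Lemma~\ref{lem:completion}, \eqref{eq:ai} and Lemma~\ref{lem:dimension},
\[
T=\int_0^\infty tF'(t)\,dt
\geq\sum_{i\in I}\left(a_i-\int_0^{t_0}c_i(t)\,dt\right)\ln\frac1{w_i}
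\geq a\sum_{i\in I}\ln\frac1{w_i}-\frac{LT}M .
\]
The inequality of arithmetic and geometric means gives
\[
\sum_{i\in I}\ln\frac1{w_i}\geq m\ln\frac m{M+2}\geq m(\eta(m)+1).
\]
Hence $(1+1/L)T\geq am(\eta(m)+1)$. Since $\eta(m)\leq L$, we have $\eta(m)+1\geq(1+1/L)\eta(m)$, and so $T\geq am\,\eta(m)$. By \eqref{eq:poisson}, this is the first assertion.

Inequality \eqref{eq:step} is trivial if $\eta(m)\leq0$. Otherwise, take $I$ attaining $\Tmax^{(m)}(G)$ and use $\E[\tau_{I\setminus\{i\}}(G)]\leq\Tmax^{(m-1)}(G)$.
\end{proof}

The differences $1/(m\eta(m))-1/(mH_m)$ are summable. Thus \eqref{eq:step} can be iterated over an arbitrarily long range of request sizes without changing the leading constant.

\begin{theorem}\label{thm:harmonic}
There are absolute constants $K$ and $m_0$ with the following property. For every prime power $q$, every $G\in\F_q^{k\times n}$ of rank $k$, and all $m_0\leq m\leq\ell\leq k$,
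\begin{equation}\label{eq:harmonic}
\frac{\Tmax^{(\ell)}(G)}{\Tmax^{(m)}(G)}-1
\leq
\left(1+K\frac{\ln\ln m}{\ln m}\right)\left(\frac{H_\ell}{H_m}-1\right).
\end{equation}
For the identity matrix, the left-hand side equals $H_\ell/H_m-1$.
\end{theorem}

\begin{proof}
Put $\varepsilon_j:=\ln\ln j/\ln j$, which decreases for $j\geq16$. Since $H_j=\ln j+O(1)$, there are absolute constants $K'$ and $m_0\geq16$ such that, for all $j>m_0$,
\[
j\eta(j)>1
\qquad\text{and}\qquad
\frac1{j\eta(j)-1}\leq\frac{1+K'\varepsilon_j}{jH_j}.
\]
We may also assume that $2K'\varepsilon_{m_0}\leq1$. For $m_0<j\leq k$, inequality \eqref{eq:step} gives
\[
\frac{\Tmax^{(j)}(G)}{\Tmax^{(j-1)}(G)}\leq1+\frac1{j\eta(j)-1}
\leq\exp\left(\frac{1+K'\varepsilon_j}{jH_j}\right).
\]
Multiply over $m<j\leq\ell$ and use $1/(jH_j)\leq\ln(H_j/H_{j-1})$. We obtain
\[
\frac{\Tmax^{(\ell)}(G)}{\Tmax^{(m)}(G)}\leq e^{x+\delta},
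\qquad\text{where}\quad
x:=\ln\frac{H_\ell}{H_m},
\quad
\delta:=K'\sum_{j=m+1}^{\ell}\frac{\varepsilon_j}{jH_j}.
\]
On the one hand, $\delta\leq K'\varepsilon_mx$. On the other hand,
\[
\delta\leq K'\int_m^\infty\frac{\ln\ln y}{y\ln^2y}\,dy=K'\,\frac{\ln\ln m+1}{\ln m}\leq2K'\varepsilon_m\leq1 .
\]
Therefore $\delta\leq2K'\varepsilon_m\min\{1,x\}\leq4K'\varepsilon_m(1-e^{-x})$. Since $e^\delta\leq1+2\delta$ for $0\leq\delta\leq1$, we conclude that
\[
e^{x+\delta}-1\leq e^x-1+2\delta e^x\leq(1+8K'\varepsilon_m)(e^x-1).
\]
This is \eqref{eq:harmonic} with $K=8K'$.
\end{proof}

\begin{corollary}\label{cor:consequences}
The following hold uniformly over all finite fields and all matrices $G$ with $k$ rows and rank $k$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $m\to\infty$ and $2m\leq k$, then
\[
\Tmax^{(2m)}(G)\leq\left(1+\frac{\ln2+o(1)}{\ln m}\right)\Tmax^{(m)}(G).
\]
\item If $k\to\infty$, $m\leq k$ and $\ln m/\ln k\to\alpha\in(0,1]$, then
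\[
\Tmax^{(m)}(G)\leq\E[\tau_{[k]}(G)]\leq\left(\frac1\alpha+o(1)\right)\Tmax^{(m)}(G).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\ell=2m$ and $\ell=k$ in \eqref{eq:harmonic}.
\end{proof}

\subsection{The two ends of the range}

At both ends of the range of request sizes the error term can be removed. The first statement is Matthews' argument \cite{matthews} in the present notation.

\begin{proposition}\label{prop:bottom}
Let $G\in\F_q^{k\times n}$ have rank $k$. Then $\Tmax^{(\ell)}(G)\leq H_\ell\,\Tmax^{(1)}(G)$ for $1\leq\ell\leq k$.
\end{proposition}

\begin{proof}
Let $|I|=m\geq2$ and $i\in I$. The draws made after the stopping time $\tau_{I\setminus\{i\}}$ are independent of the past, and by themselves they recover $e_i$ after $\E[\tau_{\{i\}}]$ draws on average. Hence
\[
\E[\tau_I]-\E[\tau_{I\setminus\{i\}}]\leq\Pr[\tau_{\{i\}}>\tau_{I\setminus\{i\}}]\,\Tmax^{(1)}(G).
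\]
These $m$ events are disjoint, so one of them has probability at most $1/m$. It follows that $\Tmax^{(m)}(G)-\Tmax^{(m-1)}(G)\leq\Tmax^{(1)}(G)/m$. Now sum over $2\leq m\leq\ell$.
\end{proof}

For the other end we use the van den Berg--Kesten inequality \cite{BK}: under a product measure, the probability that given increasing events all occur, with pairwise disjoint sets of coordinates as witnesses, is at most the product of their probabilities.

\begin{proposition}\label{prop:top}
Let $G\in\F_q^{k\times n}$ have rank $k\geq2$. Then
\[
\Tmax^{(k)}(G)\leq\frac{H_k}{H_{k-1}}\,\Tmax^{(k-1)}(G).
\]
\end{proposition}

\begin{proof}
Take $I=[k]$ in Section~\ref{subsec:completion}, and put $a:=\min_ia_i$. Let $\lambda_i$ be the Hamming weight of the $i$-th row of $G$, and let $\bar\lambda$ be the mean of these weights. Now $X\in\cS_i$ means that $X$ avoids the support of row $i$, so $s_i(t)=e^{-\lambda_it}$. Lemma~\ref{lem:completion} becomes $F'\geq\sum_i\lambda_ic_i$, and integration gives $1\geq ak\bar\lambda$.

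If $V(X)=\F_q^k$, then some $k\times k$ minor on the columns in $X$ is nonzero. A nonzero term of its expansion gives distinct $j_1,\ldots,j_k\in X$ with $j_i$ in the support of row $i$. By the van den Berg--Kesten inequality and the concavity of $y\mapsto\ln(1-e^{-y})$,
\[
F(t)\leq\prod_{i=1}^k(1-e^{-\lambda_it})\leq(1-e^{-\bar\lambda t})^k .
\]
Thus $T\geq H_k/\bar\lambda\geq akH_k$, that is, $T-a\geq TH_{k-1}/H_k$. Finally, $\Tmax^{(k)}(G)=nT$ and $\Tmax^{(k-1)}(G)=n(T-a)$.
\end{proof}

\subsection{A nonlinear example}

For an arbitrary injective encoder, say that a set of positions recovers symbol $i$ if $x_i$ is a function of the encoded values in those positions, as $x$ ranges over all messages. For linear encoders this is the condition $e_i\in V(X)$. The proof of Proposition~\ref{prop:bottom} remains valid in this generality, but Theorem~\ref{thm:harmonic} becomes false.

\begin{example}\label{ex:nonlinear}
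Let $k\geq4$. In $\F_2^k$, with indices modulo $k$, put $y_i:=e_{i+1}+e_{i+2}$ and $z_i:=y_i+e_i$. These $2k$ messages are distinct. Let $\varphi$ map each $z_i$ to $y_i$ and fix all other messages. For $j\in[k]$, let $\psi_j$ be the indicator function of $\{z_i:i\neq j\}$. Encode $x$ by $N$ copies of each bit of $\varphi(x)$, followed by $\psi_1(x),\ldots,\psi_k(x)$.

Only the positions $\psi_j$ with $j\neq i$ distinguish $y_i$ from $z_i$, so one of them is needed to recover symbol $i$. One of them is also enough once $\varphi(x)$ is known, which takes expected continuous time $H_k/N$. Let $Z_j$ be the time at which $\psi_j$ is first drawn. For $|I|=m$ we obtain
\[
\lim_{N\to\infty}\E[\sigma_I]=\E\Bigl[\max_{i\in I}\min_{j\neq i}Z_j\Bigr]=\frac1k+\frac mk\cdot\frac1{k-1},
\]
because a second position $\psi_j$ is needed exactly when the index of the first one lies in $I$. For $k=2m$ it follows that
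\[
\lim_{N\to\infty}\frac{\Tmax^{(2m)}}{\Tmax^{(m)}}=\frac{4m-1}{3m-1}>\frac43 .
\]
For linear encoders, this ratio tends to $1$ as $m\to\infty$ by Corollary~\ref{cor:consequences}(i).
\end{example}

\section{Limit profiles at a fixed rate}\label{sec:profiles}

We turn to the second part of Problem~\ref{prob:growth}. Theorem~\ref{thm:harmonic} suggests measuring the size of a request by $\ln m/\ln k$. Fix a prime power $q$ and a rate $R\in(0,1)$, and put
\[
\gamma_R:=\frac1R\ln\frac1{1-R}.
\]

\begin{definition}
A function $g\colon(0,1]\to\mathbb R$ is a \emph{worst-case profile} of rate $R$ over $\F_q$ if, for all large $k$, there are matrices $G_k\in\F_q^{k\times n_k}$ of rank $k$ such that $k/n_k\to R$ and
\[
\lim_{k\to\infty}\frac1k\,\Tmax^{(\lceil k^\alpha\rceil)}(G_k)=g(\alpha)
\qquad\text{for every }\alpha\in(0,1].
\]
An \emph{average profile} is defined in the same way, with $\Tavg$ in place of $\Tmax$.
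\end{definition}

We need two preliminary facts. The first is the limiting form of a bound from \cite{GPZ}. The second is the usual random coding argument for the erasure channel; see \cite{optimal} for a study of the coverage depth of random codes.

\begin{lemma}\label{lem:blocks}
Let $\theta>0$, and let $d,N\to\infty$ with $d/N\to1-e^{-\theta}$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $m\to\infty$ and $m\leq d$, then all matrices $B\in\F_q^{d\times N}$ of rank $d$ satisfy
\[
\binom dm^{-1}\sum_{|I|=m}\E[\sigma_I(B)]\geq\theta-o(1).
\]
\item There are systematic matrices $B\in\F_q^{d\times N}$ with $\E\bigl[(\sigma_{[d]}(B)-\theta)^+\bigr]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Theorem~4.3 of \cite{GPZ} states that
\[
\Tavg^{(m)}(B)\geq\frac N{\binom dm}\sum_{j=m}^d\binom{j-1}{m-1}(H_N-H_{N-j}).
\]
The right-hand side is $N\,\E[H_N-H_{N-J}]$, where $J$ is the largest element of a uniform $m$-subset of $[d]$. For fixed $\varepsilon\in(0,1)$ we have $\Pr[J\leq(1-\varepsilon)d]\leq(1-\varepsilon)^m\to0$. Thus the nonnegative variable $H_N-H_{N-J}$ tends to $\theta$ in probability, and (i) follows from \eqref{eq:poisson}.

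For (ii), define $t_d$ by $N(1-e^{-t_d})=d+2d^{3/4}$, so that $t_d\to\theta$. By Chebyshev's inequality, $|X_{t_d}|\geq d+d^{3/4}$ with probability $1-o(1)$. A union bound over hyperplanes shows that $s$ independent uniform vectors fail to span $\F_q^d$ with probability at most $q^{d-s}$. Averaging over all matrices, we find $B$ with
\[
\delta_d:=\Pr[V(X_{t_d})\neq\F_q^d]\to0 .
\]
For large $d$ this matrix has rank $d$. Row operations and column permutations make it systematic without changing the law of $\sigma_{[d]}$. Draws in disjoint time intervals are independent, so $\Pr[\sigma_{[d]}>jt_d]\leq\delta_d^{\,j}$ for all integers $j\geq1$. Hence $\E[(\sigma_{[d]}-t_d)^+]\leq t_d\delta_d/(1-\delta_d)\to0$.
\end{proof}

We call the matrices in (ii) \emph{blocks with threshold $\theta$}.

\begin{theorem}\label{thm:profiles}
Let $q$ be a prime power, let $R\in(0,1)$, and let $g\colon(0,1]\to\mathbb R$.
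\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The function $g$ is a worst-case profile of rate $R$ over $\F_q$ if and only if
\[
g\geq\gamma_R,
\qquad
g\text{ is nondecreasing},
\qquad
g(\alpha)/\alpha\text{ is nonincreasing}.
\]
\item If $g$ is continuous, then it is an average profile of rate $R$ over $\F_q$ if and only if $g\geq\gamma_R$ and $g$ is nondecreasing.
\end{enumerate}
In both cases the encoders can be chosen systematic.
\end{theorem}

\begin{proof}
\emph{Necessity.} Both parameters are nondecreasing in $m$. Lemma~\ref{lem:blocks}(i), with $\theta=R\gamma_R$, gives $g\geq\gamma_R$ in both cases. For a worst-case profile and $\alpha<\beta$, Theorem~\ref{thm:harmonic} with $m=\lceil k^\alpha\rceil$ and $\ell=\lceil k^\beta\rceil$ gives $g(\beta)/g(\alpha)\leq\beta/\alpha$.

\smallskip
\emph{Reduction to finitely many exponents.} The conditions in (a) give $g(\alpha)\leq g(\beta)\leq(\beta/\alpha)g(\alpha)$ for $\alpha\leq\beta$, so $g$ is continuous in both parts. Let $T^{(m)}$ denote the parameter under consideration, and put $n:=\lceil k/R\rceil$. It suffices to construct, for each fixed $r\geq1$, systematic matrices $G_{k,r}\in\F_q^{k\times n}$ with
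\begin{equation}\label{eq:grid}
\lim_{k\to\infty}\frac1k\,T^{(\lceil k^{i/r}\rceil)}(G_{k,r})=g(i/r)
\qquad\text{for }1\leq i\leq r .
\end{equation}
Indeed, let $r=r(k)$ tend to infinity so slowly that all $r$ errors in \eqref{eq:grid} are at most $1/r$. For fixed $\alpha$ and large $k$, monotonicity in $m$ places $T^{(\lceil k^\alpha\rceil)}(G_{k,r})/k$ between $g(\lfloor r\alpha\rfloor/r)-1/r$ and $g(\lceil r\alpha\rceil/r)+1/r$. Both bounds tend to $g(\alpha)$.

Fix $r$, and put $\beta_j:=j/r$ for $0\leq j\leq r$. Set $\theta_0:=R\gamma_R$ and $\theta_j:=Rg(\beta_j)$ for $j\geq1$, so that $\theta_0\leq\theta_1\leq\cdots\leq\theta_r$. Up to a permutation of columns, $G_{k,r}$ will be block diagonal with systematic blocks $B_0,\ldots,B_r$. The blocks $B_1,\ldots,B_r$ will use $o(k)$ rows and $o(k)$ columns in total. On the remaining rows and columns we can therefore take for $B_0$ a block with threshold $\theta_0$.

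For a request $I$, let $I_j$ be its part in block $j$. Then $\sigma_I=\max_j\sigma_{I_j}$, where $\sigma_\emptyset=0$. In particular,
\begin{equation}\label{eq:sandwich}
\E[\sigma_{I_i}]\leq\E[\sigma_I]\leq\theta_i+\sum_{j=0}^r\E\bigl[(\sigma_{I_j}-\theta_i)^+\bigr].
\end{equation}
Fix $1\leq i\leq r$ and put $m:=\lceil k^{\beta_i}\rceil$. By \eqref{eq:poisson}, we must show that the maximum, respectively the mean, of $\E[\sigma_I]$ over $|I|=m$ tends to $\theta_i$. The term $j=0$ of the sum in \eqref{eq:sandwich} is $o(1)$ uniformly in $I$.

\smallskip
\emph{Construction for \textnormal{(a)}.} For $1\leq j\leq r$, let $B_j$ consist of $d_j$ symbols, each repeated $\nu_j$ times, where
\[
d_j:=\left\lceil\frac{k^{\beta_j}}{\ln^2k}\right\rceil,
\qquad
\nu_j:=\left\lceil\frac{\beta_j\ln k}{\theta_j}\right\rceil .
\]
These blocks have $O(k/\ln k)$ columns in total. The time $\sigma_{I_j}$ is the maximum of $|I_j|$ independent exponential variables of rate $\nu_j$. Its variance is at most $2/\nu_j^2=o(1)$. Since $|I_j|\leq\min\{m,d_j\}$, its mean is
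\[
\frac{H_{|I_j|}}{\nu_j}\leq\frac{\min\{\beta_i,\beta_j\}}{\beta_j}\,\theta_j+o(1)\leq\theta_i+o(1).
\]
The last step uses the monotonicity of $g$ when $j\leq i$, and that of $g(\alpha)/\alpha$ when $j>i$. Thus \eqref{eq:sandwich} gives $\E[\sigma_I]\leq\theta_i+o(1)$ uniformly in $I$. Conversely, $d_i\leq m$, and a request containing all symbols of block $i$ has $\E[\sigma_I]\geq H_{d_i}/\nu_i=\theta_i+o(1)$.

\smallskip
\emph{Construction for \textnormal{(b)}.} For $1\leq j\leq r$, let $B_j$ be a block with threshold $\theta_j$, having
\[
d_j:=\left\lceil\frac{k^{1-\beta_{j-1}}}{\ln k}\right\rceil
\quad\text{rows and}\quad
\left\lceil\frac{d_j}{1-e^{-\theta_j}}\right\rceil
\quad\text{columns}.
\]
Average \eqref{eq:sandwich} over a uniform $m$-set $I$. The terms with $j\leq i$ are $o(1)$ because $\theta_j\leq\theta_i$. For $j>i$, the set $I_j$ is nonempty with probability at most $md_j/k=O(1/\ln k)$, and the expected time to recover all of block $j$ is bounded. These terms are therefore $o(1)$ as well.

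Conversely, $|I_i|$ is hypergeometric with mean at least $k^{1/r}/\ln k$ and variance at most its mean, so it tends to infinity in probability. Given its size, $I_i$ is a uniform subset of block $i$. By Lemma~\ref{lem:blocks}(i), the average of $\E[\sigma_{I_i}]$ is at least $\theta_i-o(1)$. This proves \eqref{eq:grid} in both cases.
\end{proof}

\begin{remark}
Fix $\alpha_0\in(0,1)$. The function $g(\alpha)=\gamma_R\max\{1,\alpha/\alpha_0\}$ satisfies the conditions in (a). Hence encoders of rate $R$ can have asymptotically optimal worst-case cost for requests of size $k^{\alpha_0}$ while their coverage depth is $1/\alpha_0$ times the optimum. By Corollary~\ref{cor:consequences}(ii), no larger factor is possible. This example also shows that a worst-case profile need not be concave.
\end{remark}

\section{Discussion, comparisons, and open questions}\label{sec:discussion}

In dimension three, Propositions~\ref{prop:bottom} and~\ref{prop:top} cover both steps, so the identity encoder has exactly the steepest sequence. Table~\ref{tab:ratios} compares it with values computed in \cite{GPZ}.

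\begin{table}[ht]
\centering
\small
\begin{tabular}{lcc}
\toprule
Encoder & $\Tmax^{(2)}/\Tmax^{(1)}$ & $\Tmax^{(3)}/\Tmax^{(2)}$\\
\midrule
Identity (largest possible) & $3/2$ & $11/9$\\
Binary simplex & $11/9$ & $47/44$\\
Balanced quasi-arcs, weight tending to infinity & $18/17$ & $19/18$\\
\bottomrule
\end{tabular}
\caption{Growth of the worst-case cost for $k=3$.}
\label{tab:ratios}
\end{table}

In large dimension, Theorem~\ref{thm:profiles} separates the two parameters of \cite{GPZ}. A small block of slow symbols is missed by a typical request until the request is large, so the average cost can stay flat and then rise steeply. The hardest request can be placed inside such a block from the start. If the automorphisms of the encoder act transitively on the requests of size $m$, then the two parameters agree at $m$ \cite[Corollary~3.11]{GPZ}, and \eqref{eq:harmonic} holds for $\Tavg$ too.

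We have not determined the exact value of the largest ratio in Problem~\ref{prob:growth} for general $m$ and $\ell$. Our error term decays slowly, and Theorem~\ref{thm:marginal} says nothing for $m\leq200$, where $\eta(m)<0$. We conjecture that $\Tmax^{(m)}(G)/H_m$ is nonincreasing in $m$ for every $G$ of full rank; only the first and the last step are proved here. Lemma~\ref{lem:completion} is an equality for the identity encoder, and the $\ln\ln m$ loss enters through Lemma~\ref{lem:dimension}. It would also be interesting to know which pairs of worst-case and average profiles one family of encoders can have, and what replaces the harmonic law for nonlinear encoders.

\end{document}
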